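# Layered Rate-Distortion Tail Bounds for Stochastic Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Rate-distortion theory bounds the generalization error of an algorithm by the rate needed to describe its output. For a Lipschitz loss and an output spread over a $d$-dimensional unit ball, these bounds and their chained refinements are of order at least $\min\{1,\sqrt{d/n}\}$. We strengthen the tail bound of Sefidgaran, Gohari, Richard and Şimşekli by splitting the description into two layers. The coarse layer is charged as in their theorem. The fine layer is charged at the log-Sobolev scale of a reference measure, with an additive penalty for its divergence from that measure.

As a consequence, let the loss be $L$-Lipschitz and $\sigma$-subgaussian, and let the marginal law of the output be at most $e^\kappa\mathcal N(0,s^2\mathrm I_d)$. Then, with probability $1-\delta$, the generalization error is
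$$O\Big(\big[\sigma\sqrt{\log(1/\delta)}+Ls\big(\sqrt d+\kappa+\log(1/\delta)\big)\big]\big/\sqrt n\Big),$$
even if the mutual information between sample and output is infinite. For $s=d^{-1/2}$ and $\kappa\le\sqrt d$ this rate is dimension-free. We prove a matching lower bound in an explicit range of parameters. We also show that Lipschitz losses converge uniformly at a dimension-free rate on all but an $e^{-\sqrt d}$ fraction of the unit ball.

## 1. Introduction

A learner wishes to minimize the population risk $\mathcal L(w)=\mathbb E_{Z\sim\mu}\,\ell(Z,w)$ over $w\in\mathbb R^d$. It sees only a sample $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$, from which a possibly randomized algorithm produces a hypothesis $W$. The quantity to control is the generalization error
$$\operatorname{gen}(S,W)=\mathcal L(W)-\frac1n\sum_{i=1}^n\ell(Z_i,W).$$

One line of work, begun by Russo and Zou (2016) and Xu and Raginsky (2017), bounds this error by the mutual information $I(S;W)$. Sefidgaran et al. (2022) replaced $W$ by a lossy reconstruction. Their main result, Theorem 10, is a tail bound in terms of a rate-distortion function maximized over a relative-entropy ball. Sefidgaran and Zaidi (2023) made the rate data-dependent, and Sefidgaran, Nadjahi and Zaidi (2025) obtained dimension-free bounds for particular problems by random projection.

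A second line uses many scales at once (Audibert and Bousquet, 2007; Asadi et al., 2018; Xu, 2026). Liu (2025, 2026) bounds the expected value of a subgaussian process at a random index by a rate-distortion integral, and proves that this is sharp for Gaussian processes. For an $L$-Lipschitz loss and an output with covariance $\Sigma$, it gives $O(L\operatorname{tr}(\Sigma^{1/2})/\sqrt n)$ (Liu, 2025, Corollary 3). For $W\sim\mathcal N(0,\mathrm I_d/d)$ this is $L\sqrt{d/n}$. No argument that uses the Lipschitz condition only through subgaussian increments can do better. It would also apply to the process $L\langle G,w\rangle/\sqrt n$, with $G$ standard Gaussian, at $W=G/\sqrt d$.

A third line uses optimal transport (Wang et al., 2019; Rodríguez-Gálvez et al., 2021). If the law of $W$ satisfies a log-Sobolev inequality with constant $s^2$, Theorem 1 of the latter paper and a transport inequality give $|\mathbb E\operatorname{gen}(S,W)|\le Ls\sqrt{2I(S;W)/n}$. This is the closest precursor of our result. Bubeck and Sellke (2021) use isoperimetry of the data in a related way. However, the inequality must hold for the output law itself, and it can be destroyed by conditioning on a tail event. Passing to a law at relative entropy $\Delta$ by a direct change of measure *multiplies* the bound by $\sqrt{1+\Delta}$.

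In this paper we prove a tail bound (Theorem 5) that contains Theorem 10 of Sefidgaran et al. (2022) as its one-layer case. For Lipschitz losses, the second layer improves on it in three ways. The square root of its rate is multiplied by $Ls$ in place of the subgaussian constant of the loss. Its rate is capped at $d$ when the reference is log-concave. The divergence $\Delta$ is *added* to this term. For $W\sim\mathcal N(0,\mathrm I_d/d)$ the result is of order $1/\sqrt n$ for every Lipschitz loss, a factor $\sqrt d$ below the chained bound. Theorem 7 shows that the dependence on $n$, $d$, $\delta$ and the divergence is optimal, and Theorem 8 is a uniform version. The proof, outlined in Section 4, uses no chaining.

## 2. Preliminaries

### 2.1 Notation and problem setup

All spaces are standard Borel, logarithms are natural, $|\cdot|$ is the Euclidean norm, and $D(\cdot\|\cdot)$ is relative entropy. The algorithm induces a joint law $P_{S,W}$ with marginal $P_W$. Throughout, $\delta\in(0,1)$ and
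$$t=\log(1/\delta).$$
The loss is real-valued and measurable, and satisfies the following assumptions.

- **(A1)** For every $w$, $\ell(Z,w)$ is $\sigma$-subgaussian.
- **(A2)** For every $z$, $\ell(z,\cdot)$ is $L$-Lipschitz on $\mathbb R^d$.

A loss defined on a closed convex set extends to $\mathbb R^d$ by projection, with the same constants. We write $\operatorname{gen}(S,\pi)=\int\operatorname{gen}(S,w)\,\pi(dw)$.

### 2.2 Technical background on rate-distortion bounds and log-Sobolev inequalities

Given a law $Q$ of $(S,W)$, a reconstruction $\hat W$ generated from $S\sim Q_S$ has *distortion at most $\epsilon$* if
$$\operatorname*{ess\,inf}_Q\operatorname{gen}(S,W)-\mathbb E\operatorname{gen}(S,\hat W)\le\epsilon.\tag{1}$$
Sefidgaran et al. (2022) write the first term as an infimum over the support, which their general proof identifies with the essential infimum. Their Theorem 10 says that under (A1), with probability at least $1-\delta$,
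$$\operatorname{gen}(S,W)\le\epsilon+\sup_{Q:\,D(Q\|P_{S,W})\le t}\ \inf_{\hat W:\,(1)}\sqrt{\frac{2\sigma^2(I(S;\hat W)+t)}{n}}.\tag{2}$$
Condition (1) involves the generalization error itself, so the bound becomes informative only once the distortion is estimated. Their Corollary 11 does this under a Lipschitz assumption. With (A2) it reads
$$\operatorname{gen}(S,W)\le2L\epsilon+\sup_{\nu:\,D(\nu\|P_W)\le t}\sqrt{\frac{2\sigma^2(\mathfrak{RD}(\epsilon;\nu)+t)}{n}},\tag{3}$$
where $\mathfrak{RD}(\epsilon;\nu)=\inf\{I(W;V):W\sim\nu,\ \mathbb E|W-V|\le\epsilon\}$.

We use the Donsker–Varadhan inequality $\mathbb E_Qf\le D(Q\|P)+\log\mathbb E_Pe^f$, Pinsker's inequality $\|Q-P\|_1^2\le2D(Q\|P)$, and the Hellinger bound $\int(\sqrt{dQ}-\sqrt{dP})^2\le D(Q\|P)$. If $f$ is centered and $1$-subgaussian under $P$, then $\mathbb E_Pe^{f^2/4}\le\sqrt2$, and Donsker–Varadhan gives
$$|\mathbb E_Qf|\le\sqrt{2D(Q\|P)},\qquad\mathbb E_Qf^2\le4D(Q\|P)+2.\tag{4}$$

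A probability measure $\pi$ on $\mathbb R^d$ satisfies $\mathrm{LSI}(s^2)$ if every probability measure $\nu=q\pi$, with $q$ positive and locally Lipschitz, satisfies
$$D(\nu\|\pi)\le\frac{s^2}2J(\nu\|\pi),\qquad J(\nu\|\pi)=\mathbb E_\nu|\nabla\log q|^2.$$
We need two standard facts (Bobkov and Ledoux, 2000; Ledoux, 2001).

- *Bakry–Émery.* A density proportional to a log-concave function times $e^{-|w-x|^2/(2s^2)}$ satisfies $\mathrm{LSI}(s^2)$.
- *Herbst.* Under $\mathrm{LSI}(s^2)$, every $1$-Lipschitz function is $s$-subgaussian.

Let $m_\pi$ be the mean of $\pi$. Averaging Herbst's bound over Gaussian linear functionals gives $\mathbb E_\pi e^{|W-m_\pi|^2/(4s^2)}\le2^{d/2}$. Hence, for every $\nu$,
$$\mathbb E_\nu|W-m_\pi|^2\le s^2\big(2d+4D(\nu\|\pi)\big).\tag{5}$$

## 3. Generalization Bounds via Layered Compression

### 3.1 Layered descriptions of an algorithm

We first specify the measures against which the fine layer is compared.

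**Definition 1.** A *reference of scale* $s>0$ is a probability measure $\pi$ with a Lebesgue density that satisfies $\mathrm{LSI}(s^2)$. Its *dimension* $d(\pi)$ is defined as follows.

- If $\pi$ is Gaussian with covariance eigenvalues $s^2\ge s_1^2\ge\dots\ge s_d^2$, then $\sqrt{d(\pi)}=s^{-1}\sum_js_j(\sqrt j-\sqrt{j-1})\le\sqrt d$.
- If $\pi$ is log-concave but not Gaussian, then $d(\pi)=d$.
- Otherwise $d(\pi)=\infty$.

A reference of scale $0$ is a point mass and has dimension $0$.

Strongly log-concave laws are references. By a recent result of OpenAI (2026), which our proofs do not use, so is every log-concave density with subgaussian linear functionals.

As in successive refinement (Equitz and Cover, 1991), the output is described first coarsely and then finely.

**Definition 2.** Let $S\sim Q_S$. A *layered description* consists of a kernel generating $(U,\hat W)$ from $S$, and a measurable family $(\pi_u)$ of references of a common scale $s$ and dimension at most $d_*$. Its *coarse rate*, *fine rate* and *mismatch* are
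$$R_0=I(S;U),\qquad R_1=I(S;\hat W\mid U),\qquad\Delta=\mathbb E\,D(P_{\hat W|U}\|\pi_U).$$
We require $R_0$ and $\Delta$ to be finite, but allow $R_1=\infty$. For $K\ge0$, the *cost* of the description is
$$\mathcal C_K=\sqrt{\frac{2\sigma^2(R_0+K)}n}+\frac{Ls}{\sqrt n}\Big(26\sqrt{\min\{R_1,d_*\}}+6\sqrt{(1+\Delta)(1+\Delta+R_0+K)}\Big).$$

An ordinary reconstruction is the case $U=\hat W$, $s=0$, with $\pi_u$ the point mass at $u$. The second term then vanishes, and the results below need neither (A2) nor the Euclidean structure.

### 3.2 Bounds on the expected generalization gap

**Theorem 3.** *Assume (A1) and (A2), and let $D(Q_S\|\mu^{\otimes n})\le K$. Every layered description of $S\sim Q_S$ satisfies $|\mathbb E\operatorname{gen}(S,\hat W)|\le\mathcal C_K$.*

For Gaussian references the mismatch is a classical quantity. Suppose $W$ has finite variance and finite differential entropy $h(W)$, and put
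$$R(\epsilon)=\inf\{I(W;U):\mathbb E|W-U|^2\le\epsilon^2\},\qquad\Delta(\epsilon)=R(\epsilon)-h(W)+\frac d2\log\frac{2\pi e\epsilon^2}d.$$
Thus $\Delta(\epsilon)$ is the gap between the quadratic rate-distortion function and the Shannon lower bound.

**Corollary 4 (Shannon lower bound).** *For every $\epsilon>0$, with $R=R(\epsilon)$ and $\Delta=\Delta(\epsilon)$,*
$$|\mathbb E\operatorname{gen}(S,W)|\le\sqrt{\frac{2\sigma^2R}n}+\frac{L\epsilon}{\sqrt n}\Bigg(26+6\sqrt{\frac{(1+\Delta)(1+\Delta+R)}d}\Bigg).$$

Corollary 6 of Sefidgaran et al. (2022) pays $2L\epsilon$ for the same reconstruction, a price that does not decrease with $n$. At $\epsilon^2=\mathbb E|W-\mathbb EW|^2$ the rate is zero, and our bound becomes
$$\frac{L\epsilon}{\sqrt n}\Big(26+\frac{6(1+\Delta)}{\sqrt d}\Big).$$
This depends only on the variance and the entropy of $W$. At fixed variance it *decreases* as the entropy grows.

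### 3.3 Tail bounds on the generalization gap

The following is our main result.

**Theorem 5.** *Assume (A1) and (A2). For every algorithm and every $\epsilon\in\mathbb R$, with probability at least $1-\delta$,*
$$\operatorname{gen}(S,W)\le\epsilon+\sup_{Q:\ Q\le P_{S,W}/\delta}\ \inf\ \mathcal C_t,$$
*where the supremum is over probability measures, and the infimum is over layered descriptions of $S\sim Q_S$ that satisfy (1).*

Every $Q\le P_{S,W}/\delta$ has $D(Q\|P_{S,W})\le t$. Restricting to $s=0$ therefore recovers (2) for every $\epsilon$, under (A1) alone. The smaller set of laws is a mild refinement, and Sefidgaran and Zaidi (2023) also restrict the ball. The substantial gain comes from the second layer, as the next corollary shows.

**Corollary 6 (Dominated output law).** *Let $\pi$ be a reference of scale $s>0$, and let $P_W\le e^\kappa\pi$. Each of the following holds with probability at least $1-\delta$.*

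*(i) The generalization error is at most*
$$T(\kappa,\delta):=\sigma\sqrt{\frac{2t}n}+\frac{Ls}{\sqrt n}\Big(26\sqrt{d(\pi)}+9(1+\kappa+t)\Big).$$

*(ii) For any fixed $\epsilon\ge0$, the generalization error is at most*
$$4L\epsilon+\sigma\sqrt{\frac{2t}n}+\frac{Ls}{\sqrt n}\Big(26\sup_{\nu\le P_W/\delta}\sqrt{\mathfrak{RD}(\epsilon;\nu)}+9(1+\kappa+t)\Big).$$

Part (ii) has the form of (3), with $Ls$ in place of $\sigma$ in front of the rate. For Gaussian $\pi$, part (i) replaces the sum $\sum_js_j$ in Liu's bound by at most $\sum_js_j/\sqrt j$.

**Example.** Let $\sigma=L=1$, $\delta=1/40$ and $W\sim\mathcal N(0,\mathrm I_d/d)$. The Shannon lower bound gives $\mathfrak{RD}(\epsilon;P_W)\ge d\log(1/\epsilon)-1$. So, for every $\epsilon$, the bound (3) is at least a constant times $\min\{1,\sqrt{d/n}\}$. Part (i) gives $72/\sqrt n$ in every dimension, for every algorithm with this output law.

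We now turn to optimality. Let $T^*$ be the smallest $T$ such that $\mathbb P(\operatorname{gen}(S,W)>T)\le\delta$ for all problems satisfying (A1) and (A2) and all algorithms with $P_W\le e^\kappa\mathcal N(0,s^2\mathrm I_d)$.

**Theorem 7.** *Let $m=\min\{n,d\}$. Suppose that $\delta\le1/40$, $\kappa+t\le m$ and $\sigma\ge Ls\big(1+(\kappa+t)/\sqrt m\big)$. Then, up to universal constant factors,*
$$T^*\asymp\frac{\sigma\sqrt t+Ls\,(\sqrt d+\kappa+t)}{\sqrt n}.$$

The condition on $\sigma$ follows from the others when $\sigma\ge2Ls\sqrt d$. At fixed confidence, the mismatch is thus free up to $\kappa\asymp\sqrt d$ and is paid linearly beyond that point. For $n\ge d$, the order $Lsd/\sqrt n$ of the chained bound is reached at $\kappa\asymp d$.

The hypotheses on which overfitting can occur may also be excluded before the sample is drawn.

**Theorem 8.** *Assume (A1) and (A2). Let $\pi$ be a reference of scale $s>0$, and let $\kappa\ge0$. There is a closed set $B$, not depending on the sample, with $\pi(B^c)\le\delta e^{-\kappa}$ and*
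$$\mathbb P\Big(\sup_{w\in B}\operatorname{gen}(S,w)\le T(\kappa,\delta)\Big)\ge1-\delta.$$

The uniform law on the unit ball has density at most $\Gamma(d/2+1)(2e/d)^{d/2}\le3\sqrt d$ with respect to $\mathcal N(0,\mathrm I_d/d)$. Take $\kappa=\sqrt d+\log(3\sqrt d)\le3\sqrt d$. Then, outside a fixed $e^{-\sqrt d}$ fraction of the ball, with probability at least $1-\delta$,
$$\sup_w\operatorname{gen}(S,w)\le\frac{\sigma\sqrt{2t}+L(62+9t/\sqrt d)}{\sqrt n}.$$
Over the whole ball, uniform convergence can require $\Omega(d)$ samples, even for convex losses (Feldman, 2016).

## 4. Proof Outline

All our upper bounds rest on one inequality, which does not use (A1) beyond integrability of the loss.

**Theorem 9.** *Assume (A2), and let $\pi$ be a reference of scale $s>0$. Let $Q$ be a law of $(S,W)$ for which $K=D(Q_S\|\mu^{\otimes n})$ and $\Delta=D(Q_W\|\pi)$ are finite, and put $R=I_Q(S;W)$. Then*
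$$\mathbb E_Q\big[\operatorname{gen}(S,W)-\operatorname{gen}(S,\pi)\big]\le\frac{Ls}{\sqrt n}\Big(26\sqrt{\min\{R,d(\pi)\}}+6\sqrt{(1+\Delta)(1+\Delta+K)}\Big).$$

### 4.1 Bounding the gap via penalized couplings

Rescale so that $L=s=1$, and put $g_z(w)=\int\ell(z,\cdot)\,d\pi-\ell(z,w)$. Each $g_z$ is $1$-Lipschitz with $\pi$-mean zero. Appendix A.7 reduces the problem to a finite data space on which $\mu$ has full support, and we assume this here.

Let $Z_*$ be a uniformly chosen entry of $S$, and let $p(w)=(p_z(w))_z$ be its conditional law given $W=w$. Define
$$G(Q)=\mathbb E_Q\sum_z\big(p_z(W)-\mu_z\big)g_z(W),\qquad H(Q)=\mathbb E_QD\big(p(W)\|\mu\big).$$
The left side of Theorem 9 equals $G(Q)$. The quantity $H$ is a form of the individual-sample information of Bu et al. (2020). For any random variable $V$ independent of the choice of entry, convexity and superadditivity of relative entropy give
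$$\mathbb E\,D(P_{Z_*|V}\|\mu)\le\frac1n\mathbb E\,D(P_{S|V}\|\mu^{\otimes n})=\frac{K+I(S;V)}n.\tag{6}$$

The first step replaces the true sample by a *planted* one, whose entries are independent given $W$.

**Lemma 10.** *Given $(S,W)$, let $Y_1,\dots,Y_n$ be i.i.d. with law $p(W)$. Then $nH(Q)\le K+2I(W;Y^n)$.*

The second step replaces $Q$ by a smoother coupling. For $\lambda,a,\eta>0$, consider
$$O_\lambda(Q')=G(Q')-\frac{H(Q')}\lambda-aD(Q'_W\|\pi)-\eta\,\mathbb E_{Q'}\|Q'_{S|W}\|_2^2$$
over laws $Q'$ with $Q'_S=Q_S$ and $D(Q'_W\|\pi)<\infty$. The last term only provides strict concavity, and its size is at most $\eta$.

**Lemma 11.** *The objective $O_\lambda$ has a maximizer $Q^\lambda$ with the following properties. The density $dQ^\lambda_W/d\pi$ is positive and locally Lipschitz. So is $p_z$, for each letter $z$ that occurs under $Q_S$. Moreover, summing over these letters,*
$$\sum_z\frac{|\nabla p_z|^2}{p_z}\le\lambda^2\quad\text{a.e.},\qquad J(Q^\lambda_W\|\pi)\le\frac{2H(Q^\lambda)}{a^2}.$$

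The first inequality bounds the *trace* of the Fisher information matrix by $\lambda^2$. This is where the factor $\sqrt d$ is gained over arguments based on increments.

The third step converts Fisher information into mutual information. The next lemma is a conditional version of Theorem 1 of Aras et al. (2019), who also treat log-concave priors.

**Lemma 12.** *Let $\pi$ be a reference of scale $1$. There is a function $r:(0,1]\to[0,\infty]$, with $r(1)=0$ and $\int_0^1\sqrt{r(\tau)}\,d\tau\le\frac94\sqrt{d(\pi)}$, such that the following holds. Let $W\sim\nu=q\pi$, and let $Y$ take finitely many values with likelihood $P(y|w)$, where $q$ and all $P(y|\cdot)$ are positive and locally Lipschitz. Then for all $\tau\in(0,1]$,*
$$I(W;Y)\le r(\tau)+\frac32J(\nu\|\pi)+\frac{\tau^2}2\mathbb E|\nabla_w\log P(Y|W)|^2.$$

Together, the lemmas bound $nH(Q^\lambda)$ by an expression containing $6H(Q^\lambda)/a^2$. This term can be absorbed as soon as $a^2\ge12/n$, which is why the mismatch costs only $\Delta/\sqrt n$. The proof ends by integrating over $\lambda$. Planted models and integration along a strength parameter also appear in the Bayesian proofs of Zadik (2026) and Liu and Zadik (2026), and penalized couplings in Liu (2026).

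## 5. Conclusion

For Lipschitz losses, the rate-distortion function of the output can overstate the generalization error by a factor $\sqrt d$. A second layer of description removes this loss, and gives the optimal tail for output laws dominated by an isotropic Gaussian in the range of Theorem 7. The gain requires a small mismatch, and that theorem shows that this requirement cannot be dropped. We leave open (i) the optimal dependence on an anisotropic covariance, (ii) whether the fine rate can be capped at $O(d)$ without log-concavity, and (iii) a matching lower bound for each individual output law.

## References

- E. Aras, K.-Y. Lee, A. Pananjady and T. Courtade. A family of Bayesian Cramér-Rao bounds, and consequences for log-concave priors. arXiv:1902.08582, 2019.
- A. Asadi, E. Abbe and S. Verdú. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018.
- J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. JMLR, 2007.
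- S. Bobkov and M. Ledoux. From Brunn-Minkowski to Brascamp-Lieb and to logarithmic Sobolev inequalities. GAFA, 2000.
- Y. Bu, S. Zou and V. Veeravalli. Tightening mutual information-based bounds on generalization error. IEEE JSAIT, 2020.
- S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. arXiv:2105.12806, 2021.
- M. Charikar, C. Chekuri, A. Goel, S. Guha and S. Plotkin. Approximating a finite metric by a small number of tree metrics. FOCS, 1998.
- W. Equitz and T. Cover. Successive refinement of information. IEEE Trans. Inf. Theory, 1991.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.
- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.
- J. Liu. Two-sided bounds for entropic optimal transport via a rate-distortion integral. arXiv:2604.14061, 2026.
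- J. Liu and I. Zadik. A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031, 2026.
- OpenAI. A dimension-free logarithmic Sobolev inequality for subgaussian log-concave measures. Preprint, github.com/openai/math, 2026.
- B. Rodríguez-Gálvez, G. Bassi, R. Thobaben and M. Skoglund. Tighter expected generalization error bounds via Wasserstein distance. NeurIPS, 2021.
- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
- M. Sefidgaran, A. Gohari, G. Richard and U. Şimşekli. Rate-distortion theoretic generalization bounds for stochastic learning algorithms. COLT, 2022.
- M. Sefidgaran, K. Nadjahi and A. Zaidi. Tighter CMI-based generalization bounds via stochastic projection and quantization. arXiv:2510.23485, 2025.
- M. Sefidgaran and A. Zaidi. Data-dependent generalization bounds via variable-size compressibility. arXiv:2303.05369, 2023.
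- V. Strassen. The existence of probability measures with given marginals. Ann. Math. Statist., 1965.
- H. Wang, M. Diaz, J. Santos Filho and F. Calmon. An information-theoretic view of generalization via Wasserstein distance. ISIT, 2019.
- A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.
- Y. Xu. Pointwise complexity for Gaussian fields: upper envelopes, algorithmic lower bounds, and separation. arXiv:2606.07931, 2026.
- I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.

## Appendix A. Proofs

The proofs follow the order of the statements.

- Sections A.1–A.6 prove the results of Section 3, using Theorem 9.
- Section A.7 derives Theorem 9 from Lemmas 10–12.
- Sections A.8–A.10 prove these lemmas.

### A.1 Proof of Theorem 3

By Jensen's inequality and (A1), for each $u$ the variable $\operatorname{gen}(S,\pi_u)$ is centered and $\sigma/\sqrt n$-subgaussian under $\mu^{\otimes n}$. The law of $(S,U)$ has divergence at most $R_0+K$ from $\mu^{\otimes n}\otimes P_U$. Thus (4) gives
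$$\mathbb E\operatorname{gen}(S,\pi_U)\le\sqrt{2\sigma^2(R_0+K)/n}.$$
If $s=0$, then $\operatorname{gen}(S,\hat W)=\operatorname{gen}(S,\pi_U)$ almost surely, and the upper bound follows.

If $s>0$, the difference $\operatorname{gen}(S,\hat W)-\operatorname{gen}(S,\pi_U)$ is integrable by (A2) and (5). Apply Theorem 9 conditionally on $U=u$. Its parameters satisfy $\mathbb EK_U\le R_0+K$, $\mathbb ER_U=R_1$ and $\mathbb E\Delta_U=\Delta$. Its right side is nondecreasing and jointly concave in $(K,R,\Delta)$, so Jensen's inequality gives the second term of $\mathcal C_K$. Replacing $\ell$ by $-\ell$ gives the other sign. ∎

### A.2 Proof of Corollary 4

Generate $U$ from $W$ with $\mathbb E|W-U|^2\le\epsilon^2$ and $I(W;U)<\infty$. Take $\hat W=W$ and $\pi_u=\mathcal N(u,\epsilon^2\mathrm I_d/d)$. Then $s=\epsilon/\sqrt d$, $d_*=d$ and $R_0\le I(W;U)$. The mismatch is at most
$$-h(W|U)+\frac d2\log\frac{2\pi e\epsilon^2}d=I(W;U)-h(W)+\frac d2\log\frac{2\pi e\epsilon^2}d.$$
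Apply Theorem 3 with $K=0$, and let $I(W;U)\downarrow R(\epsilon)$. ∎

### A.3 Proof of Theorem 5

Let $T$ be the asserted bound, and suppose that $\mathbb P(\operatorname{gen}(S,W)>T)>\delta$. Then there is $T'>T$ such that the event $\{\operatorname{gen}(S,W)\ge T'\}$ has probability more than $\delta$. Let $Q$ be $P_{S,W}$ conditioned on this event. We have $Q\le P_{S,W}/\delta$, and so $D(Q_S\|\mu^{\otimes n})\le t$.

By Theorem 3, every layered description satisfying (1) obeys
$$T'-\epsilon\le\mathbb E\operatorname{gen}(S,\hat W)\le\mathcal C_t.$$
Hence $T'\le T$, a contradiction. ∎

### A.4 Proof of Corollary 6

Fix $Q\le P_{S,W}/\delta$, and take $U$ constant with reference $\pi$. If $\hat W$ has law $Q_W$, then $R_0=0$ and $\Delta\le\kappa+t$. Therefore
$$6\sqrt{(1+\Delta)(1+\Delta+t)}\le9(1+\kappa+t).$$

For (i), take $\hat W=W$, which satisfies (1) with $\epsilon=0$.

For (ii), generate $V$ from $W$ with $\mathbb E_Q|W-V|\le\epsilon$, and then draw $\hat W$ from the conditional law of $W$ given $V$. We have $\hat W\sim Q_W$, $R_1\le I(W;V)$ and $\mathbb E|W-\hat W|\le2\epsilon$. Since $\operatorname{gen}(S,\cdot)$ is $2L$-Lipschitz, the distortion is at most $4L\epsilon$. Minimize over $V$.

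In both cases Theorem 5 gives the claim. ∎

### A.5 Proof of Theorem 7

The upper bound is Corollary 6(i). For the lower bound, rescale so that $L=s=1$. Let $\gamma$ be the standard Gaussian law, and put $k=\kappa+t$. For each of the three terms, we construct a problem in which the error is at least a constant multiple of that term with probability more than $\delta$. All the losses are bounded, so they can be shifted to be nonnegative.

If $\bar z$ is the mean of $n$ independent fair signs and $1\le j\le n$ is an integer, then
$$\mathbb P\Big(\bar z\ge\sqrt{j/(8n)}\Big)\ge(3/32)^j.\tag{7}$$
To see this, split the signs into $j$ blocks of size at least $n/(2j)$. By the Paley–Zygmund inequality and symmetry, each block sum is at least half the square root of the block size with probability at least $3/32$.

**The term $\sigma\sqrt{t/n}$.** Let $Z$ be a fair sign, $\ell(z,w)=-\sigma z$, and $W\sim\gamma$. Use (7) with $j=\lfloor t/2.4\rfloor\ge t/5$, and note that $(3/32)^j>e^{-2.4j}\ge\delta$.

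**The term $\sqrt{d/n}$.** Let $Z$ be uniform on $\{\pm1\}^d$ and $\ell(z,w)=-\langle z,c(w)\rangle/\sqrt d$, where $c$ clips each coordinate to $[-1,1]$. This loss is $1$-Lipschitz and $1$-subgaussian.

Let $\bar Z$ be the sample mean, and let $\xi\sim\gamma$ be independent of the sample. Output $W_j=|\xi_j|\operatorname{sign}(\bar Z_j)$, breaking ties by fair coins. Then $W\sim\gamma$ and
$$\operatorname{gen}(S,W)=d^{-1/2}\sum_j|\bar Z_j|\min\{|\xi_j|,1\}.$$
The second moment of this variable is at most $d/n$. Hölder's inequality gives $\mathbb E|\bar Z_j|\ge(3n)^{-1/2}$, so its mean is at least $0.6\sqrt{d/(3n)}$. By Paley–Zygmund, it exceeds half its mean with probability at least $0.03>\delta$.

**The term $k/\sqrt n$.** We may assume $k\ge5$, since otherwise the previous case suffices. We work in $\mathbb R^m$. The remaining coordinates are independent standard Gaussians that the loss ignores.

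We first construct many separated sets by random ball carving, in the manner of Charikar et al. (1998). Put $r_0=e^{-6}\sqrt m$ and $\zeta=r_0k/(4m)$. Take a Poisson process of centers with one expected point per ball of radius $r_0$. Call $w$ *good* if exactly one center lies within distance $r_0$ of it, and that center lies within distance $r_0-\zeta$. Each $w$ is good with probability
$$e^{-1}\big(1-k/(4m)\big)^m\ge e^{-1-k/2}.$$
Fix a realization whose good set $E$ satisfies $\gamma(E)\ge e^{-1-k/2}\ge4e^{-k}$.

Partition $E$ into cells according to the center. Distinct cells are at distance at least $\zeta$. Bounding the Gaussian density by $(2\pi)^{-m/2}$, each cell has measure at most
$$(er_0^2/m)^{m/2}=e^{-11m/2}\le\gamma(E)/(2N),\qquad N:=11^m.$$
Merging cells greedily, we obtain disjoint unions of cells $E_1,\dots,E_N$ with $\gamma(E)/(2N)\le\gamma(E_j)\le\gamma(E)/N$.

Let $Z$ be uniform on $\{\pm1\}^N$, and set
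$$\ell(z,w)=-\sum_{j=1}^Nz_j\big(\zeta/2-\operatorname{dist}(w,E_j)\big)_+.$$
At most one summand is nonzero. For $i\ne j$ we have $\operatorname{dist}(w,E_i)+|w-w'|+\operatorname{dist}(w',E_j)\ge\zeta$, so the loss is $1$-Lipschitz. Also $|\ell|\le\zeta/2\le k/\sqrt m\le\sigma$, so (A1) holds.

With probability $2\delta$, independently of $S$, the algorithm picks an index $j$ maximizing $\bar Z_j$, with uniform tie-breaking, and samples from $\gamma(\cdot\mid E_j)$. The index is uniform by symmetry, so the output law $\nu$ of this branch satisfies
$$2\delta\nu\le\frac{4\delta}{\gamma(E)}\gamma\le e^\kappa\gamma.$$
Otherwise the algorithm samples from $(e^\kappa\gamma-2\delta\nu)/(e^\kappa-2\delta)$. Hence $P_W\le e^\kappa\gamma$.

On the first branch, $\operatorname{gen}(S,W)=\frac\zeta2\max_j\bar Z_j$. By (7) and $N(3/32)^m\ge1$, the maximum is at least $\sqrt{m/(8n)}$ with probability at least $1-1/e$. So, with probability at least $2\delta(1-1/e)>\delta$,
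$$\operatorname{gen}(S,W)\ge\frac{e^{-6}}{8\sqrt8}\cdot\frac k{\sqrt n}.\qquad∎$$

### A.6 Proof of Theorem 8

We use a maximal-matching argument in the spirit of Strassen (1965). Write $T=T(\kappa,\delta)$, which we may assume finite, and $\mathcal E=\{(\omega,w):\operatorname{gen}(\omega,w)>T\}$. Call a measurable function $f\ge0$ *feasible* if it vanishes outside $\mathcal E$ and
$$\int f(\omega,\cdot)\,d\pi\le1\quad\text{for all }\omega,\qquad\int f(\cdot,w)\,d\mu^{\otimes n}\le e^\kappa\quad\text{for all }w.$$
Its *mass* is its integral against $\mu^{\otimes n}\otimes\pi$.

Every feasible $f$ has mass at most $\delta$. Otherwise, normalizing it would give a law $Q$ on $\mathcal E$ with $D(Q_S\|\mu^{\otimes n})\le t$ and $D(Q_W\|\pi)\le\kappa+t$. Theorem 3, with $U$ constant and $\hat W=W$, would then give $\mathbb E_Q\operatorname{gen}(S,W)\le T$, which is impossible on $\mathcal E$.

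Starting from zero, repeatedly add a nonnegative function that preserves feasibility and gains at least half of the largest mass that can be added. The increasing limit $f$ is feasible. The gains are summable, so no positive mass can be added to $f$. Put
$$u(\omega)=1-\int f(\omega,\cdot)\,d\pi,\qquad v(w)=e^\kappa-\int f(\cdot,w)\,d\mu^{\otimes n}.$$
The function $f+e^{-\kappa}uv\mathbf 1_{\mathcal E}$ is feasible, so $uv\mathbf 1_{\mathcal E}=0$ almost everywhere. The mass bound gives $\mu^{\otimes n}(u=0)\le\delta$ and $\pi(v=0)\le\delta e^{-\kappa}$.

Let $B$ be the support of the measure $v\pi$, so that $\pi(B^c)\le\pi(v=0)$. For almost every $\omega$ with $u(\omega)>0$, the inequality $\operatorname{gen}(\omega,\cdot)\le T$ holds $v\pi$-almost everywhere. By continuity, it holds on all of $B$. ∎

### A.7 Proof of Theorem 9

We use the normalization and notation of Section 4.1.

**Step 1: finite data space.** The left side of the theorem equals $\mathbb E_Q[g_{Z_*}(W)-\int g_z(W)\,\mu(dz)]$. By the Arzelà–Ascoli theorem, the $1$-Lipschitz functions with $\pi$-mean zero form a compact set for the norm $\sup_w|g(w)|/(1+|w|^2)$. Given $\theta>0$, partition the data space into finitely many measurable cells, on each of which $g_z$ is within $\theta$ of a single such function.

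Replacing each data point by its cell changes the left side by at most $2\theta(1+\mathbb E_Q|W|^2)$, and this moment is finite by (5). The replacement does not increase $K$ or $R$. Cells of $\mu$-measure zero can be discarded because $K<\infty$. Since $\theta$ is arbitrary, we may assume that the data space is finite. In particular, $R<\infty$.

**Step 2: a crude bound.** Let $Q'$ be any competitor, and write $H'=H(Q')$ and $\Delta'=D(Q'_W\|\pi)$. We claim that
$$G(Q')\le4\sqrt{H'(1+\Delta')}.\tag{8}$$
Let $P_1$ be the law of $(Z_*,W)$ under $Q'$, and let $P_0=\mu\otimes Q'_W$. Then $G(Q')=\mathbb E_{P_1}g-\mathbb E_{P_0}g$ and $D(P_1\|P_0)=H'$. By Herbst's bound, $g$ is centered and $1$-subgaussian under $\mu\otimes\pi$. The divergences of $P_1$ and $P_0$ from $\mu\otimes\pi$ are $H'+\Delta'$ and $\Delta'$.

If $H'\ge1$, then (4) gives $G(Q')\le\sqrt{8(H'+\Delta')}$, which implies (8). If $H'\le1$, then Cauchy–Schwarz, the Hellinger bound and (4) give
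$$G(Q')^2\le2H'\big(\mathbb E_{P_1}g^2+\mathbb E_{P_0}g^2\big)\le8H'(H'+2\Delta'+1)\le16H'(1+\Delta').$$
This proves (8).

Let $\mathcal V(\lambda)=\max O_\lambda$ and $\lambda_0=a/4$. By (8), $G(Q')\le4H'/a+a(1+\Delta')$. Hence $\mathcal V(\lambda_0)\le a$.

**Step 3: the information of the maximizer.** Assume $a^2\ge12/n$, and form the planted sample $Y^n$ under $Q^\lambda$. Given $W$, the scores $\nabla\log p_{Y_i}(W)$ are independent and centered. By Lemma 11, the Fisher information of $Y^n$ is therefore at most $n\lambda^2$. Lemmas 10–12 give, for every $\tau\in(0,1]$,
$$nH(Q^\lambda)\le K+2r(\tau)+\frac{6H(Q^\lambda)}{a^2}+n\tau^2\lambda^2.$$
On a finite data space $H(Q^\lambda)$ is finite, so the third term can be absorbed:
$$H(Q^\lambda)\le\frac{2K}n+M(\lambda),\qquad M(\lambda):=\inf_{0<\tau\le1}\Big(2\tau^2\lambda^2+\frac{4r(\tau)}n\Big).\tag{9}$$
The function $M$ is nondecreasing, and $M(\lambda)\le2\lambda^2$.

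**Step 4: integration over $\lambda$.** For $\lambda<\lambda'$, testing $O_\lambda$ at $Q^{\lambda'}$ gives
$$\mathcal V(\lambda')\le\mathcal V(\lambda)+H(Q^{\lambda'})\Big(\frac1\lambda-\frac1{\lambda'}\Big).$$
Sum this over partitions of $[\lambda_0,\lambda_1]$ with mesh tending to zero, and use (9). This yields
$$\mathcal V(\lambda_1)\le a+\int_{\lambda_0}^{\lambda_1}\Big(\frac{2K}n+M(\lambda)\Big)\frac{d\lambda}{\lambda^2}.$$
For the original law, (6) gives $H(Q)\le(K+R)/n$. Hence
$$G(Q)\le\mathcal V(\lambda_1)+a\Delta+\eta+\int_{\lambda_1}^\infty\frac{K+R}n\frac{d\lambda}{\lambda^2}.$$
Choose $\lambda_1=\inf\{\lambda\ge\lambda_0:M(\lambda)>R/n\}$, or let $\lambda_1\to\infty$ if this set is empty. Letting $\eta\downarrow0$, we obtain
$$G(Q)\le a(1+\Delta)+\frac{8K}{na}+\int_0^\infty\min\Big\{M(\lambda),\frac Rn\Big\}\frac{d\lambda}{\lambda^2}.\tag{10}$$

**Step 5: evaluation.** Put
$$\varphi(\tau)=\frac1\tau\sqrt{\frac{\min\{4r(\tau),R\}}{2n}},\qquad\tau_\lambda=\inf\{\tau\in(0,1]:\varphi(\tau)\le\lambda\}.$$
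The set contains $\tau=1$. Every $\tau$ in it satisfies $\min\{M(\lambda),R/n\}\le4\tau^2\lambda^2$. Moreover, $\tau<\tau_\lambda$ implies $\lambda<\varphi(\tau)$. So the integral in (10) is at most
$$4\int_0^\infty\tau_\lambda^2\,d\lambda\le8\int_0^1\tau\varphi(\tau)\,d\tau\le\frac{4\sqrt2}{\sqrt n}\min\Big\{\sqrt R,\frac92\sqrt{d(\pi)}\Big\}\le26\sqrt{\frac{\min\{R,d(\pi)\}}n}.$$
Finally, take $a^2=\dfrac{12(1+\Delta+K)}{n(1+\Delta)}$. The first two terms of (10) are then at most
$$\Big(\sqrt{12}+\frac8{\sqrt{12}}\Big)\sqrt{\frac{(1+\Delta)(1+\Delta+K)}n},$$
and the constant is less than $6$. ∎

### A.8 Proof of Lemma 10

By the chain rule,
$$nH(Q)=\mathbb E\,D\big(p(W)^{\otimes n}\|\mu^{\otimes n}\big)=I(W;Y^n)+\sum_{i=1}^n\mathbb E\,D(P_{Y_i|Y^{i-1}}\|\mu).$$
Given $Y^{i-1}$, both $Y_i$ and $Z_*$ have law $\mathbb E[p(W)\mid Y^{i-1}]$. By (6), the $i$-th summand is therefore at most $(K+I(S;Y^{i-1}))/n$. Data processing gives $I(S;Y^{i-1})\le I(W;Y^n)$. ∎

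### A.9 Proof of Lemma 11

**Existence.** Let $\alpha=Q_S$, and let $\Omega$ be its finite support. For a law $\rho$ on $\Omega$, let $\bar\rho$ be the law of a uniformly chosen entry. For $b\in\mathbb R^\Omega$, define
$$\psi_b(w)=\max_\rho\Big\{\langle\bar\rho-\mu,g(w)\rangle-\frac1\lambda D(\bar\rho\|\mu)-\eta\|\rho\|_2^2-\langle\rho,b\rangle\Big\},\tag{11}$$
$$\Psi(b)=\langle\alpha,b\rangle+a\log\int e^{\psi_b/a}\,d\pi.$$
By strict concavity, the maximizer $\rho_{w,b}$ is unique and continuous in $(w,b)$, and $\nabla_b\psi_b(w)=-\rho_{w,b}$. The function $\psi_b$ is $2$-Lipschitz in $w$. So $\Psi$ is finite, and it is differentiable by dominated convergence.

Adding a constant to $b$ leaves $\Psi$ unchanged. If $\min_\omega b_\omega=0$, test (11) at the point mass on a minimizing $\omega$. This shows that $\Psi(b)\ge\langle\alpha,b\rangle-c$, with $c$ independent of $b$. Since $\alpha>0$ on $\Omega$, the function $\Psi$ attains its minimum.

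Fix a minimizer $b$. Write $\psi=\psi_b$ and $\rho_w=\rho_{w,b}$, and let $q\propto e^{\psi/a}$ be normalized with respect to $\pi$. The equation $\nabla\Psi(b)=0$ reads $\int\rho_wq(w)\,\pi(dw)=\alpha$. Thus the law $Q^\lambda$ under which $W\sim q\pi$ and $S\mid W\sim\rho_W$ is a competitor. Every competitor $Q'$ satisfies
$$O_\lambda(Q')\le\langle\alpha,b\rangle+\mathbb E_{Q'}\psi(W)-aD(Q'_W\|\pi)\le\Psi(b),$$
and both inequalities are equalities for $Q^\lambda$.

**The channel.** Put $p(w)=\bar\rho_w$. We have $p_z(w)>0$ whenever $\bar\alpha_z>0$. Otherwise, moving $\rho_w$ a step $\theta$ toward $\alpha$ would gain order $\theta\log(1/\theta)$ in (11) and lose only $O(\theta)$. The other letters have $p_z\equiv0$, and we omit them in this part.

The objective in (11) is thus differentiable at its maximizer. Add the first-order optimality inequalities at $w$ and $w'$, and drop the nonnegative term $2\eta\|\rho_w-\rho_{w'}\|_2^2$. This gives
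$$\sum_z\big(p_z(w)-p_z(w')\big)\log\frac{p_z(w)}{p_z(w')}\le\lambda\sum_z\big(p_z(w)-p_z(w')\big)\big(g_z(w)-g_z(w')\big).\tag{12}$$
By Pinsker's inequality, $\|p(w)-p(w')\|_1\le\lambda|w-w'|$. Rademacher's theorem now shows that $p$, $g$ and $\psi$ are differentiable almost everywhere.

At such a point, put $w'=w+\theta e_j$ in (12), divide by $\theta^2$, and let $\theta\to0$:
$$\sum_z\frac{(\partial_jp_z)^2}{p_z}\le\lambda\sum_z\partial_jp_z\,\partial_jg_z.$$
By Cauchy–Schwarz, the left side is at most $\lambda^2\sum_zp_z(\partial_jg_z)^2$. Summing over $j$ and using $|\nabla g_z|\le1$ proves the first inequality of the lemma.

**The marginal.** By (11), $\psi(w')\ge\psi(w)+\langle p(w)-\mu,g(w')-g(w)\rangle$, with equality at $w'=w$. Hence $\nabla\psi=\sum_z(p_z-\mu_z)\nabla g_z$ almost everywhere, where the sum is over all letters. It follows that
$$a^2|\nabla\log q|^2\le\|p-\mu\|_1^2\le2D(p\|\mu).$$
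Integrating against $q\pi$ proves the second inequality. ∎

### A.10 Proof of Lemma 12

Whenever $r(\tau)$ is finite, we construct a channel $W\mapsto X$ with two properties.

- (a) When $W\sim\pi$, the conditional laws $\pi_x$ of $W$ given $X=x$ satisfy $\mathrm{LSI}(\tau^2)$.
- (b) For every input law $\nu$, we have $I(W;X)\le r(\tau)+2D(\nu\|\pi)$.

These properties imply the lemma. Generate $X$ independently of $Y$ given $W$. The law of $W$ given $(X,Y)=(x,y)$ has density proportional to $q(w)P(y|w)$ with respect to $\pi_x$. By (a),
$$I(W;Y\mid X)\le\mathbb E\,D(P_{W|X,Y}\|\pi_X)\le\frac{\tau^2}2\mathbb E\big|\nabla\log q(W)+\nabla_w\log P(Y|W)\big|^2.$$
The cross term vanishes because $\sum_y\nabla_wP(y|w)=0$. Now use $I(W;Y)\le I(W;X)+I(W;Y\mid X)$, property (b), and $2D(\nu\|\pi)\le J(\nu\|\pi)$.

For $\tau=1$, take $X$ constant and $r(1)=0$. If $d(\pi)=\infty$, put $r=\infty$ on $(0,1)$. In the remaining cases, let $\tau<1$ and write $\Delta=D(\nu\|\pi)$.

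**Log-concave references.** Let $X=W+\tau\xi$, with $\xi$ standard Gaussian. Property (a) is the Bakry–Émery criterion. The Gaussian channel capacity bound and (5) give
$$I(W;X)\le\frac d2\log\Big(1+\frac{2+4\Delta/d}{\tau^2}\Big)\le\frac d2\log\frac3{\tau^2}+\Delta.$$
Take $r(\tau)=\frac d2\log(3/\tau^2)$. By Jensen's inequality, $\int_0^1\sqrt r\le\sqrt{d(2+\log3)/2}\le\frac94\sqrt d$.

**Gaussian references.** Assume $\pi=\mathcal N(0,\operatorname{diag}(s_j^2))$. Under $\pi$, write $W$ as the sum of $X$ and an independent noise, where $X_j\sim\mathcal N(0,(s_j^2-\tau^2)_+)$ and the noise is Gaussian with variances $\min\{s_j^2,\tau^2\}$. Use the induced channel from $W$ to $X$. Property (a) holds because the noise variances are at most $\tau^2$.

Put $c_j=(1-\tau^2/s_j^2)_+$. Comparing with the law of $X$ under $\pi$ gives
$$I(W;X)\le\sum_j\log_+\frac{s_j}\tau+\mathbb E_\nu\sum_j\frac{c_j}2\Big(\frac{W_j^2}{s_j^2}-1\Big).$$
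Apply Donsker–Varadhan to half of the last sum. Its expectation is then at most
$$2\Delta+\sum_j\Big(-\log\Big(1-\frac{c_j}2\Big)-\frac{c_j}2\Big)\le2\Delta+\sum_j\frac{c_j}2\le2\Delta+\sum_j\log_+\frac{s_j}\tau.$$
So (b) holds with $r(\tau)=2\sum_j\log_+(s_j/\tau)$.

Finally, let $N(x)=\#\{j:s_j>x\}$. Then $r(\tau)\le2\sum_{i\ge0}N(e^i\tau)$, and
$$\int_0^\infty\sqrt{N(x)}\,dx=\sum_js_j\big(\sqrt j-\sqrt{j-1}\big)=\sqrt{d(\pi)}.$$
By subadditivity of the square root,
$$\int_0^1\sqrt{r(\tau)}\,d\tau\le\frac{\sqrt2\,e}{e-1}\sqrt{d(\pi)}\le\frac94\sqrt{d(\pi)}.\qquad∎$$
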